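# One-Measurement SPSA with Asymptotically Minimax Cost for Smooth Unimodal Losses in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Abdulla and Bhatnagar showed that one-measurement SPSA can reuse a stored measurement. They proved convergence w.p. 1 for Hadamard perturbations, and obtained for random perturbations an asymptotic covariance inflated by a factor of 2. Under the customary stability hypothesis, we strengthen the first result to asymptotic normality and remove the factor from the second.

We then determine how far such improvements can go. For smooth unimodal losses with a nondegenerate minimum, and noise with finite moments of all orders, we give a one-measurement second-order algorithm that converges w.p. 1 and is asymptotically normal without a stability hypothesis. For Gaussian noise of variance $\sigma^2$ and any fixed dimension $p$, its trade-off between final accuracy and the loss incurred while measuring is asymptotically minimax among all procedures, including the constant. In particular, the minimax cumulative excess loss over a known number $n$ of measurements is $(1+o(1))p\sigma\sqrt n$. If $n$ is unknown, the constant grows by a factor that tends to $\sqrt2$ as $p\to\infty$.

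## 1 INTRODUCTION

Simultaneous Perturbation Stochastic Approximation (SPSA) seeks a minimizer $\theta^*$ of a loss $L:\mathbb R^p\to\mathbb R$ from noisy values of $L$. The method of (Spall 1992) takes two measurements per update. That of (Spall 1997) takes one, but its asymptotic covariance acquires a term in $L^2(\theta^*)$. In (Abdulla and Bhatnagar 2006) a stored measurement is subtracted from the current one. Their algorithm SPSA2-1UR, with random perturbations, loses the term in $L^2(\theta^*)$ but counts the noise variance twice. Their algorithm SPSA2-1UH, with Hadamard perturbations, is shown to converge w.p. 1, and no limit law is given. They ask whether averaging past measurements can reduce the factor of 2.

Reuse has since been studied as residual feedback (Zhang, Zhou, Ji, and Zavlanos 2022) and as high-pass filtering (Chen, Tang, and Li 2022). A globally stable filtered algorithm for noise-free measurements is given in (Lauand and Meyn 2026). For strongly convex losses with a Lipschitz Hessian, the minimax final excess loss has order $n^{-2/3}$ (Polyak and Tsybakov 1990). Its dependence on $p$ is known up to constant factors (Yu et al. 2024; Loginov et al. 2026).

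An SPSA covariance can always be reduced by perturbing more widely. On a running system this has a price, since each measurement incurs the loss at the perturbed point. As (Lai and Robbins 1979) did for root finding, we therefore track two quantities. For measurement points $x_1,\dots,x_n$, output $\hat\theta$ and $L^*=L(\theta^*)$, the *cost* and the *error* are

$$\mathcal C_n=E\sum_{k=1}^n\big(L(x_k)-L^*\big),\qquad \mathcal E_n=E\big(L(\hat\theta)-L^*\big).$$

For smooth strongly convex losses the minimax cost is $p\sqrt n$ up to constants and logarithms (Agarwal, Dekel, and Xiao 2010; Shamir 2013; Ito 2020). Sharp constants for a parametric model with scalar input are studied in (arXiv:2612.11287). We know of no earlier determination of the constant for a nonparametric class.

Our results are as follows.

- Under Assumptions 1 and 2 below and the usual conditions on the gains, SPSA2-1UH is asymptotically normal with half the covariance of SPSA2-1UR. So is a randomized algorithm that stores the mean of past measurements (Theorem 1).
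- On a class of smooth, possibly nonconvex, unimodal losses, with noise having all moments, a one-measurement second-order algorithm is convergent and asymptotically normal. It satisfies $\mathcal C_n\mathcal E_n\le p^2\sigma^2/4+o(1)$ (Theorem 2). The corresponding product for SPSA2-1UR is at least twice as large, and grows with the condition number.
- On that class, with Gaussian noise, the least worst-case cost of reaching error $\varepsilon$ is asymptotic to $p^2\sigma^2/(4\varepsilon)+n\varepsilon$, for $n^{-2/3+\eta}\le\varepsilon\le p\sigma/(2\sqrt n)$ and fixed $\eta>0$. The same algorithm, suitably stopped, attains it (Theorem 3).

Write $g$ and $H$ for the gradient and Hessian of $L$, and $H_*=H(\theta^*)$. The Euclidean or Frobenius norm is $|\cdot|$, and $\|X\|_r=(E|X|^r)^{1/r}$. The first-order algorithms have the form

$$y_k=L(\theta_k+c_k\Delta_k)+\epsilon_k,\qquad \theta_{k+1}=\theta_k-a_k\frac{y_k-\ell_k}{c_k}\Delta_k,\qquad k\ge1, \tag{1}$$

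where $\Delta_k\in\{\pm1\}^p$ and $\ell_k$ is a stored scalar. Let $\mathcal F_k$ be the history before step $k$, with $\Delta_k$ independent of it, and let $\mathcal G_k=\sigma(\mathcal F_k,\Delta_k)$. Sections 2 and 3 use the following standard hypotheses (cf. Spall 1992).

**Assumption 1** *$L$ is $C^3$. The gains are $a_k=ak^{-\alpha}$ and $c_k=ck^{-\gamma}$, with $a,c,\gamma>0$ and $\gamma+\frac12<\alpha\le1$. Almost surely, $E(\epsilon_k|\mathcal G_k)=0$, $E(\epsilon_k^2|\mathcal G_k)\to\sigma^2>0$, and $E(|\epsilon_k|^{2+\delta}|\mathcal G_k)\le C$ for constants $C,\delta>0$.*

**Assumption 2** *$\theta^*$ is an asymptotically stable equilibrium of $\dot\theta=-g(\theta)$. Almost surely the iterates are bounded and visit a compact subset of its domain of attraction infinitely often.*

The Appendix states three classical results, (F1)–(F3), in the form we use.

## 2 ALGORITHM SPSA2-1AR

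The letter 'A' indicates that the stored value is an average. This device was suggested in (Abdulla and Bhatnagar 2006, Section 7), and is a case of the washout filter discussed in (Lauand and Meyn 2026).

**Algorithm 1 (SPSA2-1AR)** *Run (1) with $\Delta_k$ uniform on $\{\pm1\}^p$, $\ell_1=0$ and $\ell_{k+1}=\ell_k+(y_k-\ell_k)/k$.*

We analyze SPSA2-1UH alongside it. There one selects $p$ distinct nonconstant columns of a Sylvester–Hadamard matrix of order $q$, and $\Delta_k$ cycles through the resulting rows. On the cycle $I_m=\{(m-1)q+1,\dots,mq\}$ the stored value is $\ell_k=y_{(m-1)q}$. We set $y_0=\epsilon_0=0$. For Algorithm 1 we put $q=1$.

Let $\Delta$ be a generic perturbation, that is, a uniformly chosen row in the Hadamard case. In both cases $E\Delta=0$ and $E\Delta\Delta^T=I$.

**Lemma 1** *Under Assumptions 1 and 2, both algorithms satisfy $\theta_k\to\theta^*$ w.p. 1.*

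*Proof:* Take $\theta^*=0$ and put $\beta=\alpha-2\gamma>0$. Define

$$x_m=\theta_{(m-1)q+1},\quad \eta_m=qa_{mq},\quad \bar c_m=c_{mq},\quad s_m=\frac{\eta_m}{\bar c_m^2},\quad \xi_m=1+\sum_{k=(m-1)q}^{mq}|\epsilon_k|.$$

Then $s_m$ is a constant multiple of $m^{-\beta}$. The following series has finite mean, so

$$\sum_m\eta_ms_m\xi_m^2<\infty\quad\text{a.s.} \tag{2}$$

Here and in Section 3, constants in pathwise $O(\cdot)$ bounds may depend on the path.

By the strong law for martingales, the running mean in Algorithm 1 is bounded. Hence in both algorithms, for $k\in I_m$,

$$y_k-\ell_k=O(\xi_m),\qquad \theta_k-x_m=O(s_m\bar c_m\xi_m). \tag{3}$$

The last quantity tends to 0 by (2). Summing (1) over a cycle gives

$$x_{m+1}=x_m-\eta_m\big(g(x_m)+B_m+Z_m+N_m+U_m\big), \tag{4}$$

where

$$B_m=\bar c_m^{-1}E_\Delta\{L(x_m+\bar c_m\Delta)\Delta\}-g(x_m),\qquad Z_m=\frac1{q\bar c_m}\sum_{k\in I_m}\epsilon_k\Delta_k,$$

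$$N_m=\frac1{q\bar c_m}\sum_{k\in I_m}\big(L(x_m+\bar c_m\Delta_k)-\ell_k\big)\Delta_k-g(x_m)-B_m,$$

and $U_m$ is the error from freezing the gains and the iterate during the cycle.

The relative change of the gains over a cycle is $O(1/m)=O(s_m\bar c_m^2)$. Freezing moves a measurement point by $O(s_m\bar c_m\xi_m)$, along a segment on which $g=O(|x_m|+\bar c_m\xi_m)$. Therefore

$$U_m=O\big(s_m\xi_m|x_m|+s_m\bar c_m\xi_m^2\big), \tag{5}$$

and $\sum\eta_m|U_m|<\infty$ by (2).

For SPSA2-1UH, $\ell_k$ is constant on a cycle and the perturbations sum to zero. Thus $N_m=0$, and we set $\omega_m=0$. For Algorithm 1, set $\omega_m=\max_\Delta|L(x_m+\bar c_m\Delta)-\ell_m|$. In either case $\omega_m$ is known at the start of the cycle and is a.s. bounded. Moreover $N_m$ is a martingale difference with $|N_m|\le2\sqrt p\,\omega_m/\bar c_m$.

For each integer $K$, the martingale $\sum\eta_m(Z_m+N_m1_{\{\omega_m\le K\}})$ is bounded in $L^2$. Hence $\sum\eta_m(Z_m+N_m)$ converges a.s. Taylor's formula gives $B_m=O(\bar c_m)$. Now (F1) gives $x_m\to0$, and (3) completes the proof. □

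## 3 ASYMPTOTIC NORMALITY AND COMPARISON

Let $\beta_+=\beta$ if $\alpha=1$, and $\beta_+=0$ otherwise. Let $\nu=2$ if all third moments of $\Delta$ vanish, and $\nu=1$ otherwise. Define

$$b_*=\frac1{(\nu+1)!}E\big\{L^{(\nu+1)}(\theta^*)[\Delta,\dots,\Delta]\,\Delta\big\}.$$

**Theorem 1** *Let Assumptions 1 and 2 hold, with $2aH_*-\beta_+I\succ0$ and $\beta\le2\nu\gamma$. Then SPSA2-1AR and SPSA2-1UH satisfy*

$$k^{\beta/2}(\theta_k-\theta^*)\xrightarrow{D}N(\mu,\Sigma),\qquad \Sigma=a^2c^{-2}\sigma^2(2aH_*-\beta_+I)^{-1}.$$

*Here $\mu=-2ac^\nu(2aH_*-\beta_+I)^{-1}b_*$ if $\beta=2\nu\gamma$, and $\mu=0$ otherwise.*

*Proof:* Keep the notation of Lemma 1. That lemma and Taylor's formula give $B_m=\bar c_m^\nu(b_*+o(1))$. The running mean tends to $L^*$, so $\omega_m\to0$. Define $u_1=0$ and

$$u_{m+1}=u_m-\eta_m\big(H_*u_m+\bar c_m^\nu b_*+Z_m+N_m1_{\{\omega_m\le1\}}\big).$$

The martingale differences $\bar c_m(Z_m+N_m1_{\{\omega_m\le1\}})$ have bounded conditional moments of order $2+\delta$. By conditional dominated convergence, their conditional covariances tend to $\sigma^2I/q$. Apply (F2) with

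$$A=aq^{1-\alpha}H_*,\qquad v=a^2c^{-2}\sigma^2q^{1-2\alpha+2\gamma},\qquad T=-ac^\nu q^{1-\alpha-\nu\gamma}b_*1_{\{\beta=2\nu\gamma\}}.$$

It gives $(qm)^{\beta/2}u_m\xrightarrow{D}N(\mu,\Sigma)$. Applying (F3) to $|Eu_m|$ and to $E|u_m-Eu_m|^2$ also gives $E|u_m|^2=O(m^{-\beta})$.

It remains to bound $d_m=x_m-u_m$. Choose $\lambda_0<\lambda_{\min}(H_*)$ with $2a\lambda_0>\beta_+$. We have $g(x_m)-H_*x_m=O(|x_m|^2)$ and $|x_m|^2\le2|x_m||d_m|+|u_m|^2$. Since $x_m\to0$, (4) and (5) yield, for an a.s. finite $K$ and all large $m$,

$$|d_{m+1}|\le(1-\lambda_0\eta_m+K\eta_ms_m\xi_m)|d_m|+K\eta_mY_m+\eta_m\,o(m^{-\beta/2}).$$

Here $Y_m=|u_m|^2+s_m\xi_m|u_m|+s_m\xi_m^2$, so $EY_m=O(m^{-\beta})$.

By (2), deleting $K\eta_ms_m\xi_m$ changes any product of the multipliers by a bounded factor. Iterating and using (F3), we get $|d_m|=O(z_m)+o(m^{-\beta/2})$. Here $z_{m+1}=(1-\lambda_0\eta_m)z_m+\eta_mY_m$, started from 0 at a fixed index beyond which $\lambda_0\eta_m\le\frac12$.

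By (F3), $Ez_m=o(m^{-\beta/2})$. Hence $m^{\beta/2}d_m\to0$ in probability. Estimate (3) extends the limit law to all $k$. □

Algorithm 1 has $\nu=2$. So does SPSA2-1UH if $q\ge2p$ and the columns come from the right half of the matrix, because the rows then occur in opposite pairs (the classical fold-over design). When $\nu=2$ the theorem allows the rate $k^{-1/3}$. When $\nu=1$ it allows only $k^{-1/4}$.

With Bernoulli perturbations, the limit law reported for SPSA2-1UR is $N(\mu,2\Sigma)$. Take $\alpha=1$ and $\gamma=\frac16$. SPSA2-1UR with width constant $2^{1/6}c$ then needs $2n$ measurements to reproduce the law that Algorithm 1 reaches with $n$.

To include the cost, take $\alpha=1$ and $\frac16<\gamma<\frac14$, and put

$$S_n=\sum_{k\le n}c_k^2\sim c^2n^\beta/\beta .$$

As is customary, we make this comparison through the limit laws and the quadratic approximation of $L$. The perturbations cost $\frac12S_n\operatorname{tr}H_*$. The error of SPSA2-1UR is $n^{-\beta}\operatorname{tr}(H_*\Sigma)$. Since $a^2h/(2ah-\beta)\ge\beta/h$ for every eigenvalue $h$ of $H_*$, the limiting product is at least

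$$\tfrac12\sigma^2\operatorname{tr}H_*\operatorname{tr}H_*^{-1}\ \ge\ \tfrac12p^2\sigma^2 \tag{6}$$

for every admissible $a$ and $c$. Algorithm 1 halves the product. The next algorithm also removes its dependence on $H_*$.

## 4 ALGORITHM 2SPSA-1AR

From here on, Assumptions 1 and 2 are replaced by conditions on the loss and the noise alone. Fix $0<\lambda\le\Lambda$ and $\rho,R>0$.

**Assumption 3** *$L$ belongs to the class $\mathcal L$ of $C^2$ functions that have a global minimizer $\theta^*$ with $|\theta^*|<R$ and satisfy:*

*(a) $|L^*|\le\Lambda$, $H_*\preceq\Lambda I$, and $H$ is $\rho$-Lipschitz on $|\theta|\le R+1$;*

*(b) $\lambda^2|\theta-\theta^*|^2\le2\lambda(L(\theta)-L^*)\le|g(\theta)|^2$ for $|\theta|\le R$;*

*(c) $L(\theta)\ge L(0)$ for $|\theta|>R$.*

Condition (b) implies $H_*\succeq\lambda I$. By compactness, every coercive $C^3$ loss whose only stationary point is a nondegenerate minimum belongs to such a class. Neither convexity nor a bound on growth at infinity is needed.

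**Assumption 4** *$E(\epsilon_k|\mathcal G_k)=0$ and $E(\epsilon_k^2|\mathcal G_k)=\sigma^2>0$. For each $r<\infty$, $\|\epsilon_k\|_r$ is bounded uniformly in $k$ and $L$.*

The entries of $\Delta_k$ are now i.i.d., bounded and symmetric, with variance 1 and fourth moment $m_4>1$. The uniform law on $\{\pm1,\pm3\}/\sqrt5$ is an example. Let $M(\Delta)$ have off-diagonal entries $\Delta_i\Delta_j$ and diagonal entries $2(\Delta_i^2-1)/(m_4-1)$. For symmetric $Q$, direct expansion gives

$$EM(\Delta)=0,\qquad E\{\Delta_iM(\Delta)\}=0,\qquad E\{\tfrac12(\Delta^TQ\Delta)M(\Delta)\}=Q. \tag{7}$$

Let $\Gamma$ clip the eigenvalues of a symmetric matrix to $[\lambda,\Lambda]$. Take $c_k=ck^{-\gamma}$ with $\frac16<\gamma<\frac14$ and $0<c\le\sqrt\lambda/\max|\Delta|$. Put $\beta=1-2\gamma$ and $a_k=c_k^2/S_k\sim\beta/k$.

**Algorithm 2 (2SPSA-1AR)** *Start from $\theta_1=0$, $\ell_1=0$ and $\bar H_1=I$. For $k\ge1$:*

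1. *Set $H_k=\Gamma(\bar H_k)$ and $\theta_k^+=\theta_k+c_kH_k^{-1/2}\Delta_k$. Measure $y_k=L(\theta_k^+)+\epsilon_k$, and put $z_k=y_k-\ell_k$.*
2. *Put $u_k=-z_k(\theta_k^+-\theta_k)/S_k$. Set $\theta_{k+1}=\theta_k+u_k$ if this has norm at most $R$, and $\theta_{k+1}=0$ otherwise.*
3. *Set $\ell_{k+1}=\ell_k+z_k/k$ and $\bar H_{k+1}=\bar H_k+(\hat H_k-\bar H_k)/k$, where*
$$\hat H_k=c_k^{-2}z_kH_k^{1/2}M(\Delta_k)H_k^{1/2}.$$

Each measurement thus serves for the step, the stored mean and the Hessian. The storage is $O(p^2)$.

The ingredients have precedents. Newton-type SPSA appears in (Spall 2000), and a one-measurement version with reuse, but no limit law, in (Abdulla and Bhatnagar 2006). Matrices like $M$ are used in (Prashanth, Bhatnagar, Fu, and Marcus 2017). Hessian-shaped perturbations appear in (Zhu 2020; Yu et al. 2024), and resetting in (Chen, Duncan, and Pasik-Duncan 1999).

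### 4.1 Convergence Analysis

Unless marked as pathwise, all constants and remainders below are uniform over $\mathcal L$. Put $e_k=\theta_k-\theta^*$, $g_k=g(\theta_k)$ and $D_k=L(\theta_k)-L^*$. Assumption 3 gives $D_k\le C$ and $|g_k|^2+|e_k|^2\le CD_k$. The range of $\gamma$ gives

$$c_k^2\sqrt{S_k}\to0,\qquad c_k^2S_k\to\infty. \tag{8}$$

Since $|\theta_k^+|\le R+1$, every moment of $y_k$, $\ell_k$ and $z_k$ is bounded. By Taylor's formula and the symmetry of $\Delta_k$,

$$E(u_k|\mathcal F_k)=-a_k\big(H_k^{-1}g_k+O(c_k^2)\big),\qquad \|u_k\|_r\le C_r(a_k/S_k)^{1/2}. \tag{9}$$

We also have

$$0\le D_{k+1}\le D_k+g_k^Tu_k+\tfrac12u_k^TH(\theta_k)u_k+C|u_k|^3. \tag{10}$$

For $|u_k|\le1$ this is Taylor's formula, because by (c) a reset cannot increase the loss. For $|u_k|>1$ it holds with $C$ large, because $D_{k+1}$, $g_k$ and $H(\theta_k)$ are bounded.

Call a sequence $X_k$ *small* if, for some $\delta>0$, we have $\|X_k\|_r\le C_rk^{-\delta}$ for every $r<\infty$. Running means of small sequences are small. By the Borel–Cantelli lemma, small sequences tend to 0 w.p. 1.

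**Lemma 2** *Under Assumptions 3 and 4, the sequences $e_k$, $\ell_k-L^*$ and $H_k-H_*$ are small.*

*Proof:* Fix an integer $r\ge2$ and let $v_k=|u_k|^2+|u_k|^3$, so that $\|v_k\|_r\le C_ra_k/S_k$. By (10), $D_{k+1}\le D_k+g_k^Tu_k+Cv_k$, and $|g_k^Tu_k|\le C\sqrt{D_kv_k}$. The binomial formula gives

$$D_{k+1}^r\le D_k^r+rD_k^{r-1}g_k^Tu_k+C_r\big(D_k^{r-1}v_k+v_k^r\big).$$

By (9), (8) and Assumption 3(b),

$$g_k^TE(u_k|\mathcal F_k)\le-\frac{a_k}{2\Lambda}|g_k|^2+Ca_kc_k^4\le-\frac\lambda\Lambda a_kD_k+C\frac{a_k}{S_k}.$$

The inequalities of Hölder and Young now yield

$$ED_{k+1}^r\le\Big(1-\frac{r\lambda}{2\Lambda}a_k\Big)ED_k^r+C_ra_kS_k^{-r}.$$

Apply (F3) to the supremum over $\mathcal L$. It gives $\|D_k\|_r\le C_rk^{-\beta\lambda/(4\Lambda)}$. Hence $e_k$ is small, and so is $L(\theta_k^+)-L^*$.

For martingale differences $d_j$ and $r\ge2$, Burkholder's inequality gives $\|\sum_jd_j\|_r^2\le C_r\sum_j\|d_j\|_r^2$. Taking $d_j=\epsilon_j$ shows that $\ell_k-L^*$ is small.

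By (7), $E(\hat H_k|\mathcal F_k)=H(\theta_k)+O(c_k)$, which differs from $H_*$ by a small sequence. Also $\|\hat H_k\|_r\le C_rc_k^{-2}$. The running mean of the centered $\hat H_j$ therefore has $L^r$ norm at most $C_rk^{2\gamma-1/2}$. Since $\gamma<\frac14$, $\bar H_k-H_*$ is small. Finally, $\Gamma$ is the Frobenius projection onto a convex set containing $H_*$, so $|H_k-H_*|\le|\bar H_k-H_*|$. □

**Theorem 2** *Under Assumptions 3 and 4, Algorithm 2 satisfies $\theta_n\to\theta^*$ and $H_n\to H_*$ w.p. 1, and*

$$\sqrt{S_n}\,(\theta_{n+1}-\theta^*)\xrightarrow{D}N(0,\sigma^2H_*^{-1}). \tag{11}$$

*With output $\theta_{n+1}$, uniformly over $\mathcal L$,*

$$\mathcal E_n\le(1+o(1))\frac{p\sigma^2}{2S_n},\qquad \mathcal C_n=(1+o(1))\frac{pS_n}2. \tag{12}$$

*Proof:* Convergence w.p. 1 follows from Lemma 2. By the same lemma,

$$X_k=|e_k|+|\ell_k-L^*|+|H_k-H_*|+c_k$$

is small, say with exponent $\delta$.

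*Error.* We have $g_k=H_*e_k+O(|e_k|^2)$ and $2D_k=e_k^TH_*e_k+O(|e_k|^3)$. Hence

$$g_k^TH_k^{-1}g_k=2D_k+O(X_kD_k).$$

Split on the event $X_k\le k^{-\delta/2}$, and use a high moment of $X_k$ on its complement. This gives

$$E(X_kD_k)\le k^{-\delta/2}ED_k+O(1/k).$$

The bias in (9) is controlled by $c_k^2|g_k|\le Cc_k^2\sqrt{S_k}\,(D_k+1/S_k)$. Using (8) and $1/k=o(1/S_k)$, we obtain

$$Eg_k^Tu_k\le-(2-o(1))a_kED_k+o(a_k/S_k).$$

Next, $z_k=\epsilon_k+O(X_k)$ and $H_k^{-1/2}H(\theta_k)H_k^{-1/2}=I+O(X_k)$. Consequently

$$Eu_k^TH(\theta_k)u_k=\big(p\sigma^2+o(1)\big)a_k/S_k.$$

The cubic term in (10) has mean $o(a_k/S_k)$. Altogether,

$$ED_{k+1}\le\big(1-(2-o(1))a_k\big)ED_k+\big(\tfrac12p\sigma^2+o(1)\big)\frac{a_k}{S_k}.$$

Apply (F3) to $\sup_{\mathcal L}ED_k$, with $r=\beta$ and $\kappa\uparrow2\beta$. It gives $\limsup_k S_k\sup_{\mathcal L}ED_k\le p\sigma^2/2$, which is the first part of (12).

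*Cost.* By Taylor's formula,

$$EL(\theta_k^+)-L^*=ED_k+\tfrac12c_k^2\,E\operatorname{tr}\big(H_k^{-1}H(\theta_k)\big)+O(c_k^3).$$

The first term is $O(1/S_k)=o(c_k^2)$ by (8). The expected trace tends to $p$. Summing over $k$ proves the second part of (12).

*Limit law.* Fix $L$. Resets occur only finitely often, because $u_k$ is small and $\theta_k$ tends to an interior point of the ball. At a step without a reset,

$$S_ke_{k+1}-S_{k-1}e_k=c_k^2e_k-c_kz_kH_k^{-1/2}\Delta_k .$$

Let $W_k$ be $(z_kH_k^{-1/2}-\epsilon_kH_*^{-1/2})\Delta_k$ minus its conditional mean given $\mathcal F_k$. It is a small sequence of martingale differences. Summing and using (9),

$$S_ne_{n+1}=-H_*^{-1/2}\sum_{k\le n}c_k\epsilon_k\Delta_k-\sum_{k\le n}c_kW_k+\sum_{k\le n}c_k^2\,O\big(X_k|e_k|+c_k^2\big)+O(1).$$

The last term is pathwise and accounts for the resets.

The second sum has mean square $o(S_n)$. By (12) and (8), $E(X_k|e_k|)+c_k^2=o(S_k^{-1/2})$. Since $\sum_{k\le n}c_k^2S_k^{-1/2}\le2\sqrt{S_n}$, the third sum is $o(\sqrt{S_n})$ in $L^1$.

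The martingale $\sum_{k\le n}c_k\epsilon_k\Delta_k$ has predictable covariance $\sigma^2S_nI$. It satisfies Lyapunov's condition because $\sum_{k\le n}c_k^4=o(S_n^2)$. The martingale central limit theorem gives (11). □

## 5 OPTIMALITY AMONG ALL PROCEDURES

A *procedure* chooses each measurement point anywhere in $\mathbb R^p$, using all earlier measurements and independent randomization. It may know $\sigma$ and the constants of $\mathcal L$, and its storage is unrestricted. It is *horizon-free* if its choices do not depend on $n$. Write $\bar{\mathcal C}_n=\sup_{\mathcal L}\mathcal C_n$ and $\bar{\mathcal E}_n=\sup_{\mathcal L}\mathcal E_n$.

**Theorem 3** *Fix $p\ge1$ and the class $\mathcal L$ of Assumption 3. Let the noise be i.i.d. $N(0,\sigma^2)$, and let $n\to\infty$.*

*(i) Over all procedures, $\inf\bar{\mathcal C}_n=(1+o(1))\,p\sigma\sqrt n$.*

*(ii) If $n^{-2/3+\eta}\le\varepsilon_n\le p\sigma/(2\sqrt n)$ for a fixed $\eta>0$, then*

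$$\inf\{\bar{\mathcal C}_n:\ \bar{\mathcal E}_n\le\varepsilon_n\}=(1+o(1))\Big(\frac{p^2\sigma^2}{4\varepsilon_n}+n\varepsilon_n\Big).$$

*(iii) Let $K_p$ be the infimum of $\limsup_n\bar{\mathcal C}_n/(p\sigma\sqrt n)$ over horizon-free procedures. Then*

$$\max\big\{1,\ \sqrt2\,(1-p^{-1/3})^{3/2}\big\}\le K_p\le\sqrt2 .$$

*The upper bounds hold for all noise satisfying Assumption 4.*

By (12) and (ii), Algorithm 2 is itself asymptotically optimal for the error $p\sigma^2/(2S_n)$, since $n/S_n=o(S_n)$. For this it needs to know neither $n$ nor $\sigma$.

### 5.1 Upper Bounds

For (ii), choose $\gamma$ so that $\beta>\frac23-\eta$, and fix $\zeta>0$. Let $m$ be the first index with $S_m\ge(1+\zeta)p\sigma^2/(2\varepsilon_n)$. Then $m\to\infty$ and $m=o(n)$.

Run Algorithm 2 for $m$ steps, take the remaining measurements at $\theta_{m+1}$, and output that point. By (12), for large $n$,

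$$\bar{\mathcal E}_n\le\varepsilon_n,\qquad \bar{\mathcal C}_n\le(1+\zeta+o(1))\frac{p^2\sigma^2}{4\varepsilon_n}+n\varepsilon_n .$$

Let $\zeta\downarrow0$. The choice $\varepsilon_n=p\sigma/(2\sqrt n)$ gives the upper bound in (i).

For (iii), let $m(t)=\lfloor\min\{t,(\beta\sigma\sqrt{2t}/c^2)^{1/\beta}\}\rfloor$. Since $\beta>\frac12$, its increments are 0 or 1, and $S_{m(t)}\sim\sigma\sqrt{2t}$. When $m(t)>m(t-1)$, perform the next step of Algorithm 2. Otherwise measure at the current iterate and make no update. By (12),

$$\bar{\mathcal C}_n\le(1+o(1))\Big(\frac{p\sigma\sqrt{2n}}2+\sum_{t\le n}\frac{p\sigma}{2\sqrt{2t}}\Big)=(\sqrt2+o(1))\,p\sigma\sqrt n .$$

### 5.2 Lower Bounds

That cost limits the information available about a quadratic was exploited in (Shamir 2013). To obtain the constant we let the additive level of the loss be unknown too. Information then comes from the spread of the measurement points, while their common offset from $\theta^*$ is paid for separately.

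Fix any $H_0$ with $\lambda I\preceq H_0\preceq\Lambda I$, and use coordinates $x=H_0^{1/2}\theta$. Consider

$$L_{b,\vartheta}(x)=b-\vartheta^Tx+\tfrac12|x|^2,$$

whose excess loss is $\frac12|x-\vartheta|^2$. These losses belong to $\mathcal L$ when $(b,\vartheta)$ lies in a sufficiently small ball $\mathcal U$ about 0, of radius at most 1. All the claimed bounds are $o(n)$, so we may assume $\bar{\mathcal C}_n\le n$.

We first modify the procedure. From its first request of a point with $|x|>n$ onward, it measures at 0 and outputs 0. Any other output is projected onto the unit ball.

For parameters in $\mathcal U$ and $n\ge3$, this increases no partial cost. Indeed, the replaced request costs at least $(n-1)^2/2$, and all its replacements together cost at most $n/2$. By Markov's inequality such a request has probability $O(1/n)$, so the error increases by at most $O(1/n)$.

Give $(b,\vartheta)$ the prior $N(0,\tau^2I)$ with $\tau=1/\log n$. Let $\hat\vartheta_t$ be the posterior mean of $\vartheta$ after $t$ measurements. With expectations now including the prior, put

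$$V_t=E|\hat\vartheta_t-\vartheta|^2,\qquad Q_t=\sum_{k\le t}E|x_k-\vartheta|^2 .$$

The prior probability of $\mathcal U^c$ decays faster than every power of $n$, and $|x_k|\le n$. The posterior mean minimizes the mean square error. Hence

$$Q_t\le2\bar{\mathcal C}_t+o(1)\quad(t\le n),\qquad V_n\le2\bar{\mathcal E}_n+O(1/n), \tag{13}$$

where the right sides refer to the original procedure.

**Lemma 3** *Let $1\le r\le p$, $0=t_0<\dots<t_r=t\le n$ and $K=p\sigma^2(1+\tau^{-2})$. Then*

$$V_t\Big(Q_t+K-\sum_{j=1}^r(t_j-t_{j-1})V_{t_j}\Big)\ge(p-r+1)^2\sigma^2 .$$

*Proof:* The observations $y_k-\frac12|x_k|^2=b-\vartheta^Tx_k+\epsilon_k$ form a linear Gaussian model. The rule for choosing $x_k$ contributes no factor to the likelihood that depends on $(b,\vartheta)$. The posterior is therefore Gaussian.

The posterior precision $J$ of $\vartheta$ at time $t$ is a Schur complement. For every vector $w$,

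$$w^TJw=\frac{|w|^2}{\tau^2}+\min_{s\in\mathbb R}\Big\{\frac{s^2}{\tau^2}+\frac1{\sigma^2}\sum_{k\le t}(s-w^Tx_k)^2\Big\}.$$

Taking $s=w^T\hat\vartheta_t$ gives

$$J\preceq\tau^{-2}\big(I+\hat\vartheta_t\hat\vartheta_t^T\big)+\sigma^{-2}\sum_{k\le t}(x_k-\hat\vartheta_t)(x_k-\hat\vartheta_t)^T .$$

Let $\Pi$ project onto the orthogonal complement of the vectors $\hat\vartheta_{t_j}-\hat\vartheta_t$, $1\le j<r$. Its rank is at least $p-r+1$. For $t_{j-1}<k\le t_j$ we have $\Pi(x_k-\hat\vartheta_t)=\Pi(x_k-\hat\vartheta_{t_j})$. Since $x_k$ is known at time $t_j$,

$$E|x_k-\hat\vartheta_{t_j}|^2=E|x_k-\vartheta|^2-V_{t_j}. \tag{14}$$

Also $E|\hat\vartheta_t|^2\le p\tau^2$. It follows that

$$\sigma^2E\operatorname{tr}(\Pi J)\le K+Q_t-\sum_j(t_j-t_{j-1})V_{t_j}.$$

On the other hand, $E\operatorname{tr}(\Pi J^{-1})\le E\operatorname{tr}J^{-1}=V_t$. The Cauchy–Schwarz inequality gives

$$p-r+1\le\operatorname{tr}\Pi\le\sqrt{\operatorname{tr}(\Pi J)\operatorname{tr}(\Pi J^{-1})}.$$

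Take expectations and apply Cauchy–Schwarz again. □

*Parts (i) and (ii).* With $r=1$ and $t=n$, Lemma 3 reads

$$Q_n+K\ge\phi(V_n),\qquad \phi(V)=p^2\sigma^2/V+nV .$$

Since $\phi\ge2p\sigma\sqrt n$, (13) gives $\bar{\mathcal C}_n\ge p\sigma\sqrt n-O(\log^2n)$. This proves (i).

In (ii), (13) gives $V_n\le2\varepsilon_n(1+\delta_n)$ with $0\le\delta_n\to0$. The function $\phi$ decreases on $(0,p\sigma/\sqrt n\,]$, so

$$(1+\delta_n)\phi(V_n)\ge\phi\big(V_n/(1+\delta_n)\big)\ge\phi(2\varepsilon_n).$$

Hence $\bar{\mathcal C}_n\ge(1-o(1))\phi(2\varepsilon_n)/2$, as claimed.

*Part (iii).* The bound $K_p\ge1$ follows from (i). Suppose a horizon-free procedure has $\bar{\mathcal C}_t\le A\sqrt t$ for all large $t$. Make the above construction for each $n$, and define

$$v(s)=\liminf_{n\to\infty}\sqrt{sn}\,V_{\lfloor sn\rfloor}\quad(0<s\le1),\qquad v_*=\inf_sv(s).$$

By (14), $tV_t\le Q_t$, so $v(s)\le2A$. Apply Lemma 3 with $t_j=\lfloor jsn/r\rfloor$, along a subsequence realizing $v(s)$. With $\kappa_r=r^{-1/2}\sum_{j\le r}j^{-1/2}$, this gives

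$$v(s)\,(2A-\kappa_rv_*)\ge(p-r+1)^2\sigma^2 .$$

Take the infimum over $s$ and use $v_*(2A-\kappa_rv_*)\le A^2/\kappa_r$. We obtain

$$A\ge\sqrt{\kappa_r}\,(p-r+1)\sigma .$$

Comparison with an integral shows that $\kappa_r\ge2(1-r^{-1/2})$. The choice $r=\lceil p^{2/3}\rceil$ completes the proof of Theorem 3. □

## 6 NUMERICAL EXAMPLE

The values below are evaluations of the asymptotic formulas, not simulation results. Consider the loss used in (Spall 1997) and (Abdulla and Bhatnagar 2006),

$$L(\theta)=\theta^T\theta+0.1\sum_{i=1}^5\theta_i^3+0.01\sum_{i=1}^5\theta_i^4,$$

with $\sigma=0.1$. It is coercive, its only stationary point is 0, and $H_*=2I$. Rescaling one coordinate by 10 changes $H_*$ to $\operatorname{Diag}(200,2,2,2,2)$. Table 1 follows from (6) and (12).

Table 1: Limiting Product of Cost and Error, $\frac16<\gamma<\frac14$

| Algorithm | Original | Rescaled |
|---|---|---|
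| SPSA2-1UR | $\ge0.125$ | $\ge2.08$ |
| SPSA2-1AR | $\ge0.0625$ | $\ge1.04$ |
| 2SPSA-1AR | $\le0.0625$ | $\le0.0625$ |

## 7 FUTURE DIRECTIONS

Theorem 3 identifies the horizon-free constant $K_p$ only in the limit $p\to\infty$, and its value for fixed $p$ remains open. The remainders in Theorem 2 depend on $p$ and on $\Lambda/\lambda$, so finite-sample bounds would be useful. It would also be of interest to dispense with prior knowledge of $\lambda$, $\Lambda$ and $R$, and to find the optimal constants for non-Gaussian noise.

## REFERENCES

Abdulla, M. S., and S. Bhatnagar. 2006. SPSA algorithms with measurement reuse. Technical Report IISc-CSA-TR-2006-8, Indian Institute of Science.

Agarwal, A., O. Dekel, and L. Xiao. 2010. Optimal algorithms for online convex optimization with multi-point bandit feedback. In *Proceedings of COLT*.

arXiv:2612.11287. 2026. Information-exploration trade-off under identification: Sharp regret constants and probe-variance caps.

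Chen, H. F., T. E. Duncan, and B. Pasik-Duncan. 1999. A Kiefer–Wolfowitz algorithm with randomized differences. *IEEE Transactions on Automatic Control* 44 (3): 442–453.

Chen, X., Y. Tang, and N. Li. 2022. Improve single-point zeroth-order optimization using high-pass and low-pass filters. In *Proceedings of ICML*.

Chung, K. L. 1954. On a stochastic approximation method. *Annals of Mathematical Statistics* 25:463–483.

Fabian, V. 1968. On asymptotic normality in stochastic approximation. *Annals of Mathematical Statistics* 39:1327–1332.

Ito, S. 2020. An optimal algorithm for bandit convex optimization with strongly-convex and smooth loss. In *Proceedings of AISTATS*.

Kushner, H. J., and D. S. Clark. 1978. *Stochastic approximation methods for constrained and unconstrained systems*. Springer.

Lai, T. L., and H. Robbins. 1979. Adaptive design and stochastic approximation. *Annals of Statistics* 7:1196–1221.

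Lauand, C. K., and S. Meyn. 2026. Stabilization and acceleration of single-observation gradient-free optimization via state-dependent exploration and zig-zag probing. arXiv:2612.16645.

Loginov, T., D. Dvinskikh, N. Tupitsa, O. Osmanov, Y. Dorn, and A. Gasnikov. 2026. Minimax oracle call complexity, rounds and admissible noise in zeroth-order optimization of highly smooth functions. arXiv:2610.05517.

Polyak, B. T., and A. B. Tsybakov. 1990. Optimal order of accuracy of search algorithms in stochastic optimization. *Problems of Information Transmission* 26 (2): 126–133.

Prashanth, L. A., S. Bhatnagar, M. Fu, and S. Marcus. 2017. Adaptive system optimization using random directions stochastic approximation. *IEEE Transactions on Automatic Control* 62 (5): 2223–2238.

Shamir, O. 2013. On the complexity of bandit and derivative-free stochastic convex optimization. In *Proceedings of COLT*.

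Spall, J. C. 1992. Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. *IEEE Transactions on Automatic Control* 37:332–341.

Spall, J. C. 1997. A one-measurement form of simultaneous perturbation stochastic approximation. *Automatica* 33 (1): 109–112.

Spall, J. C. 2000. Adaptive stochastic approximation by the simultaneous perturbation method. *IEEE Transactions on Automatic Control* 45 (10): 1839–1853.

Yu, Q., Y. Wang, B. Huang, Q. Lei, and J. D. Lee. 2024. Stochastic zeroth-order optimization under strongly convexity and Lipschitz Hessian: Minimax sample complexity. arXiv:2406.19617.

Zhang, Y., Y. Zhou, K. Ji, and M. M. Zavlanos. 2022. A new one-point residual-feedback oracle for black-box learning and control. *Automatica* 136:110006.

Zhu, J. 2020. Hessian inverse approximation as covariance for random perturbation in black-box problems. arXiv:2011.13166.

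## Appendix

**(F1)** (Kushner and Clark 1978, Theorem 2.3.1.) Let $x_{m+1}=x_m-\eta_m(g(x_m)+B_m+W_m)$ be a bounded sequence, with $g$ continuous. Suppose that $0<\eta_m\to0$, $\sum\eta_m=\infty$, $B_m\to0$, and $\sum\eta_mW_m$ converges. Let $\theta^*$ be an asymptotically stable equilibrium of $\dot\theta=-g(\theta)$. If $x_m$ visits a compact subset of its domain of attraction infinitely often, then $x_m\to\theta^*$.

**(F2)** (Fabian 1968, a case of Theorem 2.2.) Let $0<\alpha\le1$, $\beta>0$, $\beta_+=\beta1_{\{\alpha=1\}}$, and

$$u_{m+1}=(I-m^{-\alpha}A)u_m+m^{-(\alpha+\beta)/2}W_m+m^{-\alpha-\beta/2}T_m .$$

Suppose that $A$ is symmetric with $2A-\beta_+I\succ0$, and that $T_m\to T$ is deterministic. Let $W_m$ be martingale differences with uniformly bounded conditional moments of order $2+\delta$, whose conditional covariances tend a.s. to $vI$. Then

$$m^{\beta/2}u_m\xrightarrow{D}N\big(2(2A-\beta_+I)^{-1}T,\ v(2A-\beta_+I)^{-1}\big).$$

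**(F3)** (Chung 1954.) Let $0<\alpha\le1$, $r>0$, $r_+=r1_{\{\alpha=1\}}$ and $\kappa>r_+$. Suppose that $z_m,t_m\ge0$ and, for all large $m$,

$$z_{m+1}\le(1-\kappa m^{-\alpha})z_m+m^{-\alpha-r}t_m .$$

Then $\limsup m^rz_m\le(\kappa-r_+)^{-1}\limsup t_m$.
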